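# PAC Learning Beyond Constant Factors: Efficient Voting and the Second-Order Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen Hanneke's optimal bound for realizable PAC learning in two directions. First, polynomially many calls to any consistent learner suffice for sample complexity $(9.6d+2.3+5\ln\frac1\delta)/\varepsilon$. With a different setting of one parameter, they suffice for $(\ln\frac1\delta+O(d\ln\ln\frac1\delta))/\varepsilon$. Second, for $d\ge2$, we show that as $\varepsilon\to0$ and then $\delta\to0$, the worst-case sample complexity is
$$\frac1\varepsilon\Big(\ln\frac1\delta+d\ln\ln\frac1\delta-\ln d!+O(\ln d)\Big).$$
For intersection-closed classes we determine it for every $\delta$, within $O(1/(d\varepsilon))$ as $\varepsilon\to0$. The lower bound comes from Turán's hypergraph problem.

## 1. Introduction

Hanneke (2016), building on Simon (2015), proved that a class of VC dimension $d$ can be learned to error $\varepsilon$ with confidence $1-\delta$ from
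$$\frac{1800}{\varepsilon}\Big(d+\ln\frac{18}{\delta}\Big)\tag{1}$$
examples. This is optimal up to a constant factor. His theorem is also a reduction: the algorithm uses the class only through an arbitrary consistent learner, which it runs on polynomially many subsamples.

We improve both aspects of that theorem. Our reduction has the same access to the class, and its bound is more than 180 times smaller than (1). It can also attain the optimal coefficient $1$ on $\frac1\varepsilon\ln\frac1\delta$, without introducing a factor $\ln\frac1\varepsilon$.

We then study the terms below the leading one. A natural guess, correct for convex programs in $d$ variables, is that the optimal failure probability with $m$ examples is at most $\mathbb P(\mathrm{Bin}(m,\varepsilon)\le d-1)$. We show that this is false for every $d\ge2$. For intersection-closed classes the answer is almost exactly $\mathbb P(\mathrm{Bin}(m,\varepsilon)\le d)$. For general classes, we identify every term of the normalized sample complexity that diverges as $\delta\to0$.

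## 2. Notation

Let $\mathbb C$ be a class of measurable functions $\mathcal X\to\{-1,+1\}$ with VC dimension $d$, where $1\le d<\infty$. A sample $S$ consists of $m$ examples $(X_i,f^\star(X_i))$, with $f^\star\in\mathbb C$ and the $X_i$ drawn independently from a distribution $P$. Write $\mathrm{er}(h)=P(x:h(x)\ne f^\star(x))$.

The *sample complexity* $\mathcal M(\varepsilon,\delta)$ is the least $m$ for which some algorithm, possibly randomized, returns a classifier $\hat h$ with $\mathbb P(\mathrm{er}(\hat h)>\varepsilon)\le\delta$ for all $P$ and $f^\star$. Throughout, $\ell=\ln(1/\delta)$ and $(a)_+=\max\{a,0\}$.

We assume that countably many measurable sets $G_1,G_2,\ldots$ separate the points of $\mathcal X$. This holds in $\mathbb R^k$ and in every standard Borel space. Put $c=0$ if $\mathcal X$ is countable, and $c=2$ otherwise.

A finite set of examples is *realizable* if some member of $\mathbb C$ agrees with it. A *consistent learner* $L$ maps each realizable set to such a member. If $L$ expects a sequence, we list the set in a fixed order. As usual, we assume that predictions are jointly measurable in the data and the test point.

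The class is *intersection-closed* if its positive regions are closed under pairwise intersection. Let $\mathcal M_d(\varepsilon,\delta)$ be the supremum of $\mathcal M(\varepsilon,\delta)$ over classes of VC dimension at most $d$ on countable spaces. Let $\mathcal M_d^\cap(\varepsilon,\delta)$ be the same supremum over intersection-closed classes.

Define $t_d(\delta)$ by
$$\mathbb P\big(\mathrm{Poisson}(t_d(\delta))\le d\big)=\delta .$$
Call a $d$-uniform hypergraph *clique-free* if every $d+1$ vertices contain a $d$-set that is not an edge. The *Turán density* $\pi_d$ is the limit, as $k\to\infty$, of the largest edge density of such a hypergraph on $k$ vertices.

## 3. Background

The lower bound $\Omega((d+\ell)/\varepsilon)$ is due to Blumer et al. (1989) and Ehrenfeucht et al. (1989). Since (1), simpler reductions to a consistent learner have been shown to match it up to constants. These include bagging (Larsen, 2023) and a majority of three classifiers (Aden-Ali et al., 2024; Rawal and Zhivotovskiy, 2026).

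Smaller constants have come from the one-inclusion graph. Haussler et al. (1994) showed that it gives a prediction rule with at most $d$ leave-one-out mistakes on every realizable set. Li et al. (2001) showed that the resulting expected error is asymptotically optimal. Aden-Ali et al. (2023) converted leave-one-out bounds to high-probability bounds, obtaining sample complexity
$$\frac{9.64}{\varepsilon}\Big(d+\ln\frac2\delta\Big).\tag{2}$$
This is the best explicit general bound of the optimal order that we know in the literature. Its algorithm requires a graph that can have about $(em/d)^d$ vertices.

Hanneke and Shaeiri (2026) proved that a majority of consistent classifiers trained on random subsets makes at most $60d$ leave-one-out mistakes. Related bounds appear in Montasser (2026) and Mathiasen et al. (2026). Inserting $60d$ in the conversion behind (2) gives a coefficient of about $578$ on $d/\varepsilon$.

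Exact tail bounds are known under additional structure. For convex programs in $d$ variables, Campi and Garatti (2008) proved the sharp failure bound $\mathbb P(\mathrm{Bin}(m,\varepsilon)\le d-1)$. For intersection-closed classes, the *Closure algorithm* predicts $+1$ on the intersection of all positive regions that contain the positive examples (Helmbold et al., 1990). Darnstädt (2015), following Auer and Ortner (2007), proved it optimal up to a constant factor.

We also need some facts about Turán densities. For $d\ge2$,
$$\frac38\le\pi_d\le\frac d{d+1},\qquad 1-\pi_d=O(1/d).\tag{3}$$
The last estimate is a theorem of Pikhurko (2025). The upper bound follows by averaging over $(d+1)$-sets. For the lower bound, split the vertices into halves, and take the $d$-sets that meet both halves and have an odd number of vertices in the first. A $(d+1)$-set meeting both halves has $d$-subsets of both parities, so this hypergraph is clique-free. Its limiting density is $1/2$ for even $d$ and $1/2-2^{-d}$ for odd $d$.

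## 4. Main Results

### 4.1 Sketch of the Approach

The reduction begins with a vote among classifiers trained on random subsets, as in Hanneke and Shaeiri (2026). They note that such a vote can be analyzed through the information that its mistakes reveal about the omitted examples. We optimize this argument by keeping each example with probability $3/5$ and randomizing the voting threshold. The leave-one-out bound becomes $8.6d$.

Next, we give every point of $\mathcal X$ a random time. We predict its label from an initial part of the sample together with the examples having earlier times. Such a classifier is unlikely to be both consistent and inaccurate, because its prediction at each point is fixed before we look for examples there.

To make it consistent, the algorithm chooses the times backward, deleting an example only when the remaining examples predict it correctly. The leave-one-out bound limits how much this changes the law of the times. Prediction from a random prefix goes back to Helmbold and Warmuth (1995). The pairing of a forward argument with a backward one follows Aden-Ali et al. (2023); here a likelihood ratio replaces their concentration inequalities.

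For the lower bound, VC dimension $d$ does not require every $d$ positive examples to identify the target. It is enough that among any $d+1$ positive examples, some $d$ identify it. The uninformative $d$-sets can therefore form any clique-free hypergraph. We realize this pattern using the secret-sharing scheme of Ito et al. (1987).

### 4.2 Formal Details

Fix $m$. A *rule* $Q(D,x,\omega)$ predicts a label for $x$ from a realizable set $D$ of at most $m$ examples, using a random seed $\omega\sim\nu$. For $z=(x,y)\in D$, let
$$e(D,z)=\nu\big(\omega:Q(D\setminus\{z\},x,\omega)\ne y\big).$$
The rule has *leave-one-out bound* $\kappa$ if $\sum_{z\in D}e(D,z)\le\kappa$ for all such $D$.

Let $r=\lceil5\cdot10^5\ln(50m)\rceil$. The rule $Q_L$ draws $r$ independent subsets of $D$, keeping each example independently with probability $3/5$, and runs $L$ on each. It predicts $+1$ if the fraction of outputs voting $+1$ at $x$ exceeds an independent threshold uniform on $[0.208,0.792]$.

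Each realizable set $D$ determines a countable measurable partition $\Pi(D)$ of $\mathcal X$ into *cells*, and a subset $D^*\subseteq D$ of size at most $c$.

- If $\mathcal X$ is countable, the cells are singletons and $D^*=\emptyset$.
- Otherwise, $\Pi(D)$ is generated by $G_1,\ldots,G_j$, for the least $j\ge0$ that separates the points of $D$. The set $D^*$ is a pair of examples first separated by $G_j$, or is empty if $j=0$.

In both cases,
$$\Pi(D_0)=\Pi(D)\quad\text{whenever }D^*\subseteq D_0\subseteq D.\tag{4}$$

Let $D$ now be the set of distinct examples in $S$, and fix $p\in(0,1)$. If $z$ occurs $n_z$ times in $S$, put
$$p_z=1-(1-p)^{n_z},\qquad \lambda_z(t)=\frac{1-p_z}{p_z+(1-p_z)t}.$$

> **Algorithm** $\mathbb A_p(S;Q)$
>
> 1. For each $z\in D\setminus D^*$, independently draw a Poisson process of alarms on $(0,1)$ with intensity $\lambda_z$. Set $E=D$.
> 2. Visit the alarms in decreasing order of time. At an alarm of $z=(x,y)\in E$ at time $t$, draw $\omega\sim\nu$. If $Q(E\setminus\{z\},x,\omega)=y$, delete $z$ from $E$ and give the cell of $\Pi(D)$ containing $x$ the mark $(t,\omega)$.
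> 3. Let $D_0$ be the final set $E$. Give every unmarked cell an independent mark from $\mathrm{Uniform}(0,1)\times\nu$. Write $(\tau(x),\omega(x))$ for the mark of the cell containing $x$.
> 4. Return the classifier that agrees with $D_0$ and, at every other point, equals
> $$\hat h(x)=Q\big(D_0\cup\{(x',y')\in D:\tau(x')<\tau(x)\},\,x,\,\omega(x)\big).$$

The marks in Step 3 can be drawn when first needed and then stored. Thus $\hat h$ is an ordinary function from $\mathcal X$ to $\{-1,+1\}$.

**Theorem 1.** *Let $L$ be any consistent learner, and let $K=8.6d+c$. For all $P$, $f^\star$ and $p,\varepsilon\in(0,1)$, the classifier $\hat h=\mathbb A_p(S;Q_L)$ satisfies*
$$\mathbb P\big(\mathrm{er}(\hat h)\ge\varepsilon\big)\le p^{-K}\big(1-(1-p)\varepsilon\big)^m .$$
*Training makes at most $rm\ln(1/p)$ calls to $L$ in expectation, and each prediction makes at most $r$ calls. For a suitable $p$, each of the following sample sizes, rounded up, suffices for $(\varepsilon,\delta)$-PAC learning:*
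$$\text{(a) }\frac{9.6d+2.3+5\ell}{\varepsilon},\qquad
\text{(b) }\frac{K+\sqrt{2K\ell}+\ell}{\varepsilon},\qquad
\text{(c) }\frac{\ell+K\ln(1+\ell/K)+2K}{\varepsilon}.$$
*In (a), $p=4/5$, so the algorithm does not use $d$, $\varepsilon$ or $\delta$.*

Bound (a) is smaller than both (1) and (2) for all values of the parameters. The next results show, in particular, that (c) has the optimal leading term as $\delta\to0$, and a second term of the optimal order for $d\ge2$.

**Theorem 2.** *If $\mathbb C$ is intersection-closed and $\mathcal X$ is countable, the output $\hat h$ of the Closure algorithm satisfies, for all $m$ and $\varepsilon\in(0,1)$,*
$$\mathbb P\big(\mathrm{er}(\hat h)>\varepsilon\big)\le\mathbb P\big(\mathrm{Bin}(m,\varepsilon)\le d\big).$$

**Theorem 3.** *For all $d\ge2$ and $\delta\in(0,1)$,*
$$\liminf_{\varepsilon\to0}\ \varepsilon\,\mathcal M_d^\cap(\varepsilon,\delta)\ \ge\ t_d(\delta)-\ln(1/\pi_d).$$

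**Corollary 4.** *Let $d\ge2$.*

*(i) For every $\delta\in(0,1)$, all limit points of $\varepsilon\mathcal M_d^\cap(\varepsilon,\delta)$ as $\varepsilon\to0$ lie in $[\,t_d(\delta)-\ln(1/\pi_d),\ t_d(\delta)\,]$. The length of this interval is less than $1$, and is $O(1/d)$.*

*(ii) For all sufficiently small $\delta$, depending on $d$, all limit points as $\varepsilon\to0$ of*
$$\varepsilon\,\mathcal M_d(\varepsilon,\delta)-\Big(\ln\frac1\delta+d\ln\ln\frac1\delta-\ln d!\Big)$$
*lie in $[-1,\ 1+\frac12\ln d]$.*

### 4.3 Proof of Theorem 1

**Lemma 5.** *The rule $Q_L$ has leave-one-out bound $8.6d$.*

*Proof.* Fix a realizable set $D$ with $|D|\le m$. Let $\xi_z$, $z\in D$, be independent Bernoulli$(2/5)$ variables, and let $f=L(\{z:\xi_z=0\})$. Put
$$a_z=\mathbb P(f\text{ errs on }z\mid\xi_z=1),\qquad M=\{z\in D:a_z>0.207\}.$$
Let $\mathcal V$ be the family of error sets of members of $\mathbb C$ on $M$. By Sauer's lemma,
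$$|\mathcal V|\le\sum_{j\le d}\binom{|M|}j\le16^d(17/16)^{|M|}.$$

For $V\in\mathcal V$, define
$$\Lambda_V=\prod_{z\in V}\Big(\frac52\,\xi_z\Big)\prod_{z\in M\setminus V}\Big(\frac54\,2^{-\xi_z}\Big).$$
The factors are independent and have mean $1$, so $\mathbb E\Lambda_V=1$.

Let $\hat V$ be the error set of $f$ on $M$. Consistency gives $\xi_z=1$ for $z\in\hat V$. The factor of $z$ in $\Lambda_{\hat V}$ therefore equals $5/2$, $5/8$ or $5/4$, with probabilities $\frac25a_z$, $\frac25(1-a_z)$ and $\frac35$. By Jensen's inequality,
$$\sum_{z\in M}\Big[\log_2\frac54+\frac45\Big(a_z-\frac12\Big)\Big]
=\mathbb E\log_2\Lambda_{\hat V}
\le\log_2\mathbb E\sum_{V\in\mathcal V}\Lambda_V
\le4d+|M|\log_2\frac{17}{16}.$$
Since $\frac54\log_2\frac{20}{17}>0.293$, this gives
$$\sum_{z\in D}(a_z-0.207)_+\le5d.\tag{5}$$

When $Q_L$ predicts $z$ from $D\setminus\{z\}$, the fraction $\hat a_z$ of wrong votes is an average of $r$ independent Bernoulli$(a_z)$ variables. The threshold is symmetric about $1/2$, so for either label
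$$e(D,z)\le\frac{\mathbb E(\hat a_z-0.208)_+}{0.584}
\le\frac{(a_z-0.207)_++\mathbb P(\hat a_z>a_z+0.001)}{0.584}.$$
By Hoeffding's inequality, the last probability is at most $\exp(-2\cdot10^{-6}r)\le1/(50m)$. Summing over $z$ and using (5) gives $\sum_z e(D,z)\le(5d+0.02)/0.584<8.6d$. ∎

**Lemma 6.** *If $Q$ has leave-one-out bound $\kappa$, then $\hat h=\mathbb A_p(S;Q)$ satisfies*
$$\mathbb P\big(\mathrm{er}(\hat h)\ge\varepsilon\big)\le p^{-(\kappa+c)}\big(1-(1-p)\varepsilon\big)^m .$$

*Proof.* We compare the algorithm with a reference experiment, whose law we denote by $\mathbb P_0$. Select each index of $S$ independently with probability $p$, and let $D_0$ be the set of selected examples. Give the cells of $\Pi(D_0)$ independent marks from $\mathrm{Uniform}(0,1)\times\nu$. Then define $\hat h$ as in Step 4.

*The reference experiment.* Condition on the selected indices, their examples, and all the marks. The other $k$ points are still independent with law $P$. Whether $\hat h$ is correct at $x$ depends on these points only through those with time less than $\tau(x)$. By Lemma 7 in Appendix A, the conditional probability that $\hat h$ agrees with $S$ and has error at least $\varepsilon$ is at most $(1-\varepsilon)^k$. Since $k\sim\mathrm{Bin}(m,1-p)$,
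$$\mathbb P_0\big(\hat h\text{ agrees with }S,\ \mathrm{er}(\hat h)\ge\varepsilon\big)\le\big(1-(1-p)\varepsilon\big)^m.\tag{6}$$

*The change of measure.* Now fix $S$. A *record* consists of a set $D_0$ with $D^*\subseteq D_0\subseteq D$, together with marks $(t_z,\omega_z)$ for the examples $z\in D\setminus D_0$. By (4), the two experiments use the same partition for such a record, and distinct examples lie in distinct cells. Given the record, the remaining marks also have the same law in both experiments. It therefore suffices to compare the densities of records with respect to $\prod_{z\in D\setminus D_0}dt_z\,\nu(d\omega_z)$.

The reference density is
$$\rho_0=\prod_{z\in D_0}p_z\prod_{z\in D\setminus D_0}(1-p_z).$$

Put $E_t=D_0\cup\{z\in D\setminus D_0:t_z<t\}$. The algorithm deletes $z$ only if $Q$ predicts it correctly from $E_{t_z}$ with seed $\omega_z$. This is exactly the prediction made in Step 4. Hence the algorithm almost surely produces a record for which $\hat h$ agrees with $S$.

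While the current set is $E$, each $z\in E\setminus D^*$ is deleted at rate $\lambda_z(t)(1-e(E,z))$. The algorithm's density at a record for which $\hat h$ agrees with $S$ is thus
$$\rho=\prod_{z\in D\setminus D_0}\lambda_z(t_z)\cdot
\exp\Big(-\int_0^1\sum_{z\in E_t\setminus D^*}\lambda_z(t)\big(1-e(E_t,z)\big)\,dt\Big).$$
We have $\exp(-\int_s^1\lambda_z)=p_z+(1-p_z)s$. Apart from the terms involving $e$, a deleted example therefore contributes $1-p_z$ to $\rho$, and an example of $D_0\setminus D^*$ contributes $p_z$. Consequently,
$$\frac\rho{\rho_0}=\prod_{z\in D^*}\frac1{p_z}\cdot
\exp\Big(\int_0^1\sum_{z\in E_t\setminus D^*}\lambda_z(t)\,e(E_t,z)\,dt\Big).$$
Since $p_z\ge p$, we have $\lambda_z(t)\le(1-p)/(p+(1-p)t)$, and the integral of this bound over $(0,1)$ is $\ln(1/p)$. The leave-one-out bound now gives $\rho/\rho_0\le p^{-(\kappa+c)}$. Averaging over $S$ and applying (6) proves the lemma. ∎

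*Proof of Theorem 1.* Lemmas 5 and 6 give the probability bound. The expected number of alarms is at most $\sum_z\ln(1/p_z)\le m\ln(1/p)$, and each evaluation of $Q_L$ makes $r$ calls to $L$.

Write $p=1/(1+s)$. Since $1-u\le e^{-u}$, the failure probability is at most $\delta$ whenever
$$\varepsilon m\ \ge\ \frac{K\ln(1/p)+\ell}{1-p}=\Big(1+\frac1s\Big)\big(K\ln(1+s)+\ell\big).\tag{7}$$

For (a), take $s=1/4$ and use $5\ln(5/4)<1.116$.

For (b), the inequality $(1+s)\ln(1+s)\le s+s^2/2$ bounds the right side of (7) by $K+Ks/2+\ell+\ell/s$. Take $s=\sqrt{2\ell/K}$.

For (c), take $s=\ell/K$ and use $\ln(1+s)/s\le1$. ∎

### 4.4 Proof of Theorem 2

Identify concepts with their positive regions. Let $C_n\subseteq f^\star$ be the output after $n$ examples, and let $U_n=f^\star\setminus C_n$ be its error region. These regions decrease with $n$.

Call an index of a sample *essential* if the output on the other examples errs on it. Deleting any other index leaves the output unchanged. Each essential point is positive, and is omitted by a concept containing all the other positive examples. Intersections of these concepts and $f^\star$ shatter the essential points, so there are at most $d$ of them.

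Exchangeability now gives $\mathbb EP(U_n)\le d/(n+1)$. In particular, $T=\min\{n\ge0:P(U_n)\le\varepsilon\}$ is finite almost surely.

The set $C_{n+1}$ is determined by $C_n$ and the next example. Hence
$$u_n:=\mathbb P(T=n+1)=\mathbb E\psi(C_n)$$
for a single function $\psi\ge0$, which vanishes unless $P(f^\star\setminus C_n)>\varepsilon$.

For $n\ge d$, at least $n+1-d$ of the first $n+1$ indices are inessential. The last index is inessential exactly when $X_{n+1}\notin U_n$, and then $C_{n+1}=C_n$. By exchangeability,
$$(n+1-d)\,u_{n+1}\le(n+1)\,\mathbb E\big[\psi(C_n)\,\mathbb 1[X_{n+1}\notin U_n]\big]\le(n+1)(1-\varepsilon)\,u_n .$$

Let $b_n=\binom nd\varepsilon^{d+1}(1-\varepsilon)^{n-d}$. This is the probability that the $(d+1)$st success in Bernoulli$(\varepsilon)$ trials occurs at trial $n+1$. These numbers satisfy $(n+1-d)b_{n+1}=(n+1)(1-\varepsilon)b_n$, so $u_n/b_n$ is nonincreasing for $n\ge d$. For $m\ge d$, it follows that
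$$\frac{\mathbb P(T>m)}{\mathbb P(\mathrm{Bin}(m,\varepsilon)\le d)}
=\frac{\sum_{n\ge m}u_n}{\sum_{n\ge m}b_n}
\le\frac{\sum_{n\ge d}u_n}{\sum_{n\ge d}b_n}\le1 .$$
The algorithm fails exactly when $T>m$. For $m<d$ the claim is trivial. ∎

### 4.5 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Put $t=t_d(\delta)-\ln(1/\pi_d)$. We may assume $t>0$.

Let $N_s$ be Poisson with mean $s$, and let $\varphi(s)=\mathbb P(N_s=d)$. The derivative of $\mathbb P(N_s\le d)$ is $-\varphi(s)$, and $e^s\varphi(s)$ is strictly increasing. Therefore
$$\mathbb P(N_t\le d)-\delta=\int_t^{t_d(\delta)}\varphi(s)\,ds>(1-\pi_d)\varphi(t).$$
Equivalently,
$$\mathbb P(N_t<d)+\pi_d\,\mathbb P(N_t=d)>\delta.\tag{8}$$

*The class.* Fix integers $k>d+1$ and $q\ge2$. Let $H$ be a clique-free $d$-uniform hypergraph on $[k]$ with the largest possible number of edges. Let $\mathcal F$ consist of its edges and all subsets of $[k]$ of size less than $d$. For $v\in[q]^{\mathcal F}$ and $i\in[k]$, define
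$$x_i(v)=\big(i,\,(v_I)_{I\in\mathcal F,\ i\notin I}\big),\qquad F_v=\{x_1(v),\ldots,x_k(v)\}.$$
The instance space consists of all the points $x_i(v)$ and one additional point. The concepts are the intersections of nonempty collections of sets $F_v$.

This class is intersection-closed, and we check that its VC dimension is at most $d$. A shattered set of size $d+1$ would lie in some $F_v$. Among its indices there is a $d$-set $J\notin H$. No member of $\mathcal F$ contains $J$, so every coordinate of $v$ appears in some $x_i(v)$ with $i\in J$. Thus $F_v$ is the only concept containing these $d$ points. It also contains the remaining point, which contradicts shattering.

*The distribution.* Give each point $x_i(v)$ mass $w=\varepsilon/(k-d-1)$, and put the remaining mass on the additional point. This is possible for small $\varepsilon$. Choose the target $F_v$ with $v$ uniform, independently of the unlabeled sample. Let $J(v)$ be the set of indices $i$ for which $x_i(v)$ appears in the sample.

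Fix a learner and a set $J\in\mathcal F$. Condition on the unlabeled sample, the learner's randomness, and all coordinates of $v$ except $v_J$. Changing $v_J$ leaves $x_i(v)$ unchanged for $i\in J$, and changes it for every $i\notin J$. This has two consequences.

- All values of $v_J$ for which $J(v)=J$ give the same labeled sample, and hence the same output.
- Any two of the corresponding targets are at distance $2(k-|J|)w>2\varepsilon$ under $P$.

The output is therefore within $\varepsilon$ of at most one of these targets. So $\mathbb P(J(v)=J,\ \mathrm{er}(\hat h)\le\varepsilon)\le1/q$, and summing over $J$ gives
$$\mathbb P\big(\mathrm{er}(\hat h)>\varepsilon\big)\ge\mathbb P\big(J(v)\in\mathcal F\big)-|\mathcal F|/q.$$

The number $N$ of positive examples is $\mathrm{Bin}(m,kw)$. Given $N$, their indices are independent and uniform on $[k]$. Hence
$$\mathbb P\big(J(v)\in\mathcal F\big)\ge\mathbb P(N<d)+\frac{d!\,|H|}{k^d}\,\mathbb P(N=d).$$

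Take $m=\lfloor t/\varepsilon\rfloor$. As $\varepsilon\to0$, the law of $N$ tends to the Poisson law with mean $tk/(k-d-1)$. As $k\to\infty$, this mean tends to $t$, and $d!\,|H|/k^d$ tends to $\pi_d$. By (8), we can choose $k$, and then $q$, so that for all small $\varepsilon$ every learner fails with probability greater than $\delta$ for some target. A learner can ignore examples, so no smaller sample size suffices either. Thus $\mathcal M_d^\cap(\varepsilon,\delta)>\lfloor t/\varepsilon\rfloor$. ∎

*Proof of Corollary 4.* If $t>t_d(\delta)$ and $m=\lceil t/\varepsilon\rceil$, the bound in Theorem 2 tends to $\mathbb P(N_t\le d)<\delta$ as $\varepsilon\to0$. Together with Theorem 3 and (3), this proves (i).

For (ii), fix $d$ and let $\delta\to0$. Since $\mathbb P(N_t\le d)=(1+o(1))e^{-t}t^d/d!$ as $t\to\infty$,
$$t_d(\delta)=\ell+d\ln\ell-\ln d!+o(1).$$
The lower bound follows from Theorem 3, because $\mathcal M_d\ge\mathcal M_d^\cap$ and $\ln(1/\pi_d)\le\ln(8/3)<1$.

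For the upper bound, apply Lemma 6 to the one-inclusion rule of Haussler et al. (1994). It has $\kappa=d$, and here $c=0$. Condition (7), with $d$ in place of $K$ and $p=d/\ell$, gives
$$\limsup_{\varepsilon\to0}\varepsilon\,\mathcal M_d(\varepsilon,\delta)\le\frac{\ell+d\ln(\ell/d)}{1-d/\ell}=\ell+d\ln\ell+d-d\ln d+o(1).$$
Finally, $d!<e\sqrt d\,(d/e)^d$ for $d\ge2$, so $d-d\ln d<-\ln d!+1+\frac12\ln d$. ∎

## 5. Remarks

The proof of Theorem 1 uses only the VC dimension of the set of outputs of $L$. It therefore applies to improper consistent learners, with $d$ replaced by that dimension. Compared with Hanneke's algorithm, ours has three costs: it is randomized, it calls $L$ at prediction time, and it needs the separation assumption on $\mathcal X$.

We do not claim that $8.6$ is optimal. Lemma 6 replaces it by $1$ if one is willing to construct one-inclusion graphs. We do not know the best coefficient attainable with polynomially many calls to a consistent learner.

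The number $t_d(\delta)$ is the upper $\delta$-quantile of a sum of $d+1$ independent standard exponential variables. For fixed $\delta$, the Berry–Esseen theorem gives $t_d(\delta)=d+\Phi^{-1}(1-\delta)\sqrt d+O_\delta(1)$, where $\Phi$ is the standard normal distribution function. Corollary 4(i) thus also determines the second-order term in $d$ for intersection-closed classes.

For general classes, that second-order term in $d$ remains undetermined, and a gap of order $\ln d$ remains in Corollary 4(ii). Both would be settled, up to $O(1/d)$, if every class of VC dimension $d$ had a learner satisfying the bound of Theorem 2. We leave this question open.

## References

I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.

I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, and N. Zhivotovskiy. Majority-of-three: The simplest optimal learner? *COLT*, 2024.

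P. Auer and R. Ortner. A new PAC bound for intersection-closed concept classes. *Machine Learning*, 66:151–163, 2007.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36:929–965, 1989.

M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19:1211–1230, 2008.

M. Darnstädt. The optimal PAC bound for intersection-closed concept classes. *Information Processing Letters*, 115:458–461, 2015.

A. Ehrenfeucht, D. Haussler, M. Kearns, and L. G. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82:247–261, 1989.

S. Hanneke. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 17(38):1–15, 2016.

S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

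D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115:248–292, 1994.

D. Helmbold, R. Sloan, and M. K. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5:165–196, 1990.

D. Helmbold and M. K. Warmuth. On weak learning. *Journal of Computer and System Sciences*, 50:551–573, 1995.

M. Ito, A. Saito, and T. Nishizeki. Secret sharing scheme realizing general access structure. *IEEE Globecom*, 1987.

K. G. Larsen. Bagging is an optimal PAC learner. *COLT*, 2023.

Y. Li, P. M. Long, and A. Srinivasan. The one-inclusion graph algorithm is near-optimal for the prediction model of learning. *IEEE Transactions on Information Theory*, 47:1257–1261, 2001.

M. E. Mathiasen, J. Qian, and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

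O. Pikhurko. Constructions of Turán systems that are tight up to a multiplicative constant. *Advances in Mathematics*, 2025.

D. Rawal and N. Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.

H. U. Simon. An almost optimal PAC algorithm. *COLT*, 2015.
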